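# Auxiliary variables in locally exact LMIs for mixed H₂/H∞ synthesis with regular peaks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many auxiliary variables an LMI needs to describe an H∞ constraint exactly near a given controller. The channel has a denominator of degree $n$ and is affine in $d$ gains. The controller has $q$ active frequencies, all regular: finite, nonzero, simple and with nonzero curvature. For a scalar channel, $q\min\{d+7,\,20\lceil\sqrt n\rceil\}$ variables suffice. A bound independent of $n$ also holds for matrix channels. Conversely, if $d\ge 6q$ and $n\ge16q$, almost every scalar channel needs at least $q(\frac1{12}\min\{d,\sqrt n\}-3)$ variables. If $d\ge3q$ and $n\ge25d^4$, the least number is $qd+O(q^2)$ for almost every scalar channel. Matrix size is unrestricted throughout.**

***Index Terms*— Mixed H₂/H∞ synthesis, Lyapunov variables, active frequencies, semidefinite representation, lower bounds.**

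## I. Introduction

Mixed H₂/H∞ synthesis minimizes an H₂ cost under a bound on an H∞ norm. When the closed loop is affine in the gains, as with a finite Youla basis, the bounded real lemma turns this bound into an LMI [9], [15]. For a scalar channel of order $n$ this adds $n(n+1)/2$ Lyapunov variables.

Apkarian, Noll and Rondepierre [1] work in the frequency domain instead, with the $d$ gains as the only unknowns. Their method uses the finiteness of the set of active frequencies, and they observe that the largest singular value is usually simple there. We ask how far an LMI can reduce its number of variables if it may use the same structure.

We require exactness only near a controller with $q$ such peaks, and we assume that the peaks are interior and have nonzero curvature. For affine channels we prove the following.

1. About $d$ auxiliary variables per peak suffice, plus a term linear in the channel dimensions, whatever the plant order (Theorem 1).
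2. For a scalar channel, $O(\sqrt n)$ variables per peak suffice, whatever the number of gains (Theorem 2).
3. For almost every scalar channel with $d$ and $n$ large compared to $q$, the smaller of these two counts is optimal up to a constant factor. For very large $n$, the first is optimal up to $O(q)$ variables per peak (Theorem 3).

Thus, for a typical scalar channel of very high order with $d\gg q$, the smallest locally exact LMI has about $(q+1)d$ unknowns, against $d$ in [1].

Earlier work measures other quantities. Lyapunov variables can be eliminated inside an interior-point solver [16], which leaves the LMI itself unchanged. The lower bounds for semidefinite representations in [2], [6], [7], [11] concern matrix size. Helton and Nie [8] obtain representations from curvature hypotheses, but their number of variables depends on the defining polynomials. Nonlinear changes of the gains, which we exclude, are studied in [10]. We know of no earlier locally exact LMI for this constraint whose number of variables is independent of the plant order, and of no earlier local lower bound.

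Several tools are borrowed. Theorem 1 uses a positivity theorem of Quillen [13] and Catlin and D'Angelo [4]. Theorem 2 uses the polynomial evaluation scheme of Paterson and Stockmeyer [12], who also obtain a $\sqrt n$ lower bound in their setting by counting parameters. Theorem 3 starts from the factorization of valid inequalities in [7], with semialgebraic square roots as in [14], [5].

Section II gives the definitions. The constructions are in section III and the lower bound is in section IV. Section V contains examples.

## II. Problem settings

As in [1], the plant has no feedthrough from control to measurement, and $K\in\mathbb R^d$ collects the free entries of the controller's state-space matrices. The mixed program over stabilizing $K$ is

$$\text{minimize } f(K)=\|T_2(K)\|_2^2\quad\text{subject to } g(K)=\|T(K)\|_\infty^2\le\gamma^2. \tag{1}$$

The H∞ channel $T$ has size $n_z\times n_w$, and we put $p=n_z+n_w$. Let $g(K,\omega)$ be the squared largest singular value of $T(K,j\omega)$, and let $\Omega(K)=\{\omega\in[0,\infty]:g(K,\omega)=g(K)\}$ be the set of peaks.

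*Definition 1:* A stabilizing $K^*$ with $g(K^*)=\gamma^2$ is *regular* if $\Omega(K^*)=\{\omega_1,\dots,\omega_q\}\subset(0,\infty)$, and at each $\omega_i$ the largest singular value is simple and $\partial_\omega^2g(K^*,\omega_i)<0$.

We normalize $K^*=0$ and $\gamma=1$. Except in Corollary 1, the channel is *affine*:

$$T(K,s)=\frac{N(K,s)}{M(s)},\qquad N(K,s)=N_0(s)+\sum_{l=1}^dK_lN_l(s). \tag{2}$$

Here $M$ is a real monic Hurwitz polynomial of degree $n$, and the $N_l$ are real polynomial matrices of degree at most $n$. The channel is *scalar* if $n_z=n_w=1$.

*Definition 2:* A matrix inequality $L(K,\xi)\succeq0$ with $\xi\in\mathbb R^\nu$ is *exact at $K^*$* if, for all $K$ in some neighborhood of $K^*$,

$$g(K)\le1\iff L(K,\xi)\succeq0\ \text{ for some }\xi .$$

We write $\nu(K^*)$ for the least $\nu$ among such inequalities with $L$ affine in $(K,\xi)$ and of any size.

Hermitian LMIs and finite systems of LMIs are covered, since each can be written as one real LMI in the same variables. If $f$ is convex, local minimizers are global. An LMI exact at $K^*$ then gives the same solutions as (1) in that neighborhood, for every such $f$.

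Fix a window around each peak. By compactness, $g(K,\omega)<1$ outside the windows for $K$ near $0$. To construct an exact inequality it therefore suffices to find one inequality per peak such that, for $K$ near $0$:

- **(a)** if it is feasible, then $g(K,\omega)\le1$ on a fixed window around that peak;
- **(b)** it is feasible whenever $g(K)\le1$.

## III. Locally exact LMIs

### A. Hermitian forms

A *form of degree $e$* is a polynomial

$$F(u,u')=\sum_{|\alpha|=|\beta|=e}F_{\alpha\beta}\,u^\alpha u'^\beta,\qquad u,u'\in\mathbb C^2,$$

with $p\times p$ coefficients satisfying $F_{\beta\alpha}=F_{\alpha\beta}^H$. Let $[F]$ be the Hermitian block matrix $(F_{\alpha\beta})$, and put $u\cdot u'=u_1u_1'+u_2u_2'$.

We have $[F]\succeq0$ exactly when $F(u,u')=\sum_kh_k(u)h_k(u')^H$ for real $u,u'$, with homogeneous polynomial vectors $h_k$. This property implies $F(u,u)\succeq0$ for real $u$. It holds for $(u\cdot u')^mI$, and it is preserved by $F\mapsto G(u)FG(u')^H$ for any homogeneous polynomial matrix $G$.

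The next lemma is known [13], [4]. We include a proof of the case we need.

*Lemma 1:* If $F(u,\bar u)\succ0$ on the unit sphere of $\mathbb C^2$, then $[(u\cdot u')^mF]\succ0$ for large $m$.

*Proof:* Put $h=m+e$. For multi-indices with $|A|=|B|=h$ define

$$C_{AB}=\frac{\sqrt{A!B!}}{h!}\,[(u\cdot u')^mF]_{AB},\qquad C'_{AB}=\frac{(h+1)!}{\sqrt{A!B!}}\int F(u,\bar u)\,\bar u^Au^B,$$

where the integral is the mean over the sphere. Monomials are orthogonal there, and $\int|u^A|^2=A!/(|A|+1)!$. Hence $C'\succeq cI$ with $c>0$ independent of $m$.

Expanding the factorials shows that both $C_{AB}$ and $C'_{AB}$ equal

$$\sum_{\alpha-\beta=A-B}F_{\alpha\beta}\,(A/h)^{(\alpha+\beta)/2}+o(1)$$

as $m\to\infty$, uniformly in $A,B$. Both vanish for $|A_1-B_1|>e$. Thus $\|C-C'\|\to0$. ■

### B. A count independent of the plant order

The idea is to use the location $a$ of the peak, together with the products $aK_l$, as auxiliary variables.

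*Proposition 1:* Let $P_K(t)$ be a $p\times p$ matrix polynomial in $(K,t)$, Hermitian for real arguments. Suppose that $P_0(0)$ has rank $p-1$ and that $P_0(t)\succeq c_0t^2I$ near $t=0$, with $c_0>0$. Then there are $\delta>0$ and an affine Hermitian matrix function $L(P,Q,a,\chi)$ with the properties below. Its arguments are Hermitian polynomials $P,Q$ of degree at most $\deg_tP_K$, a scalar $a$, and $\chi\in\mathbb R^{4p-2}$.

i. If $L(P,Q,a,\chi)\succeq0$, then $P(t)\succeq0$ for $|t|\le\delta$.

ii. If $K$ is near $0$ and $P_K(t)\succeq0$ for all real $t$, then $L(P_K,aP_K,a,\chi)\succeq0$ for some $a,\chi$.

*Proof:* *Step 1: normal form.* A constant congruence gives $P_0(0)=\operatorname{diag}(0,I)$. Let $\beta$ be the lower left block of $P_0'(0)$. Apply the congruence $P\mapsto X^HPX$ with $X=\begin{bmatrix}1&0\\-t\beta&I\end{bmatrix}$, and rescale the first coordinate. These operations are linear in $P$ and preserve semidefiniteness in both directions. We may therefore assume

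$$P_0(t)=\begin{bmatrix}t^2+O(t^3)&O(t^2)\\O(t^2)&I+O(t)\end{bmatrix}. \tag{3}$$

*Step 2: the matrix $L$.* The vector $\chi$ consists of $b\in\mathbb R$, $c\in\mathbb C^{p-1}$, and a matrix $S$ in the real space $\{e_1w^H-we_1^H:w\in\mathbb C^p\}$ of dimension $2p-1$. Define the polynomial kernels

$$\begin{aligned}\kappa(\sigma,\tau)={}&\frac{\sigma P(\tau)-\tau P(\sigma)+Q(\sigma)-Q(\tau)}{\sigma-\tau}\\&+\tfrac12\big[\tau P'(\sigma)+\sigma P'(\tau)-Q'(\sigma)-Q'(\tau)\big]+(\sigma-\tau)S,\\[4pt]
E(\sigma,\tau)={}&\begin{bmatrix}\sigma\tau-a(\sigma+\tau)+b&-c^H\\-c&I\end{bmatrix}.\end{aligned}$$

Direct substitution gives

$$\kappa(t,t)=P(t)\quad\text{for all }Q,S, \tag{4}$$

$$\kappa(a,\tau)=P(a)+(a-\tau)\big(S-\tfrac12P'(a)\big)\quad\text{if }Q=aP. \tag{5}$$

Fix $D\ge2$ larger than every possible degree of $\kappa$ in each variable. Put $\rho=u_1^2+u_2^2$ and $t=2\delta u_1u_2/\rho$, and define $\rho',t'$ in the same way from $u'$. Let

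$$\psi(u,u')=-(u_1u_2'-u_2u_1')^2\,(u\cdot u')^{2D-4}.$$

With constants $\delta,R,m$ to be chosen below, set

$$F=(u\cdot u')^m\Big((\rho\rho')^D\kappa(t,t')+R\,\psi\,\rho\rho'E(t,t')\Big),\qquad L=[F].$$

Then $F$ is a form of degree $m+2D$, affine in $(P,Q,a,\chi)$. For a real unit vector $u$ we have $\psi(u,u)=0$, so $F(u,u)=P(t)$ by (4). Since $t$ covers $[-\delta,\delta]$, this proves i.

*Step 3: choice of the variables.* Let $\lambda(K,t)$ be the least eigenvalue of $P_K(t)$. By (3), it is simple near $(0,0)$ and $\lambda(0,t)=t^2+O(t^3)$. The implicit function theorem gives a critical point $a=a(K)$ of $\lambda(K,\cdot)$ with $a(0)=0$. Let $\mu=\lambda(K,a)$, with eigenvector $v=(1,c)$. These quantities are continuous in $K$, and $v^HP_K'(a)v=0$. Under the hypothesis of ii, $\mu\ge0$.

Take this $a$ and $c$, together with

$$P=P_K,\quad Q=aP_K,\quad b=a^2+|c|^2,\quad S=e_1w^H-we_1^H,\quad w=\tfrac12P_K'(a)v.$$

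As $v^Hw=0$, we have $v^HS=w^H$. Thus (5) gives $v^H(\kappa(a,\tau)-\mu I)=0$ for all $\tau$. By Hermitian symmetry, $(\kappa(\sigma,a)-\mu I)v=0$ as well.

After congruence by $\begin{bmatrix}1&c^H\\0&I\end{bmatrix}$, the first row of $\kappa-\mu I$ is therefore divisible by $\sigma-a$, and its first column by $\tau-a$. For real $\sigma,\tau$ we obtain

$$\kappa-\mu I=G(\sigma)H_K(\sigma,\tau)G(\tau)^H,\qquad E=G(\sigma)G(\tau)^H,\qquad G(\sigma)=\begin{bmatrix}\sigma-a&-c^H\\0&I\end{bmatrix}.$$

Here $H_K$ is a polynomial of degree below $D$ in each variable, with coefficients continuous in $K$. The matrix $\hat G(u)=\rho\,G(t)$ is homogeneous and polynomial, and

$$F=\mu\,(u\cdot u')^m(\rho\rho')^DI+\hat G(u)\,\big((u\cdot u')^m\mathcal H_K\big)\,\hat G(u')^H, \tag{6}$$

where $\mathcal H_K=(\rho\rho')^{D-1}H_K(t,t')+R\psi I$ is a form of degree $2D-2$.

*Step 4: choice of the constants.* At $K=0$ the quantities $a,c,\mu,Q,S$ all vanish. The map $P\mapsto\kappa$ then sends $1,t,t^2$ to $1,(\sigma+\tau)/2,\sigma\tau$. For $k\ge3$ it sends $t^k$ to $\sigma\tau$ times a homogeneous polynomial of degree $k-2$. Hence (3) gives $H_0(0,0)=I$. Choose $\delta$ so that $H_0(t,t)\succ0$ on $[-\delta,\delta]$.

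On the unit sphere, $\psi(u,\bar u)=4(\operatorname{Im}u_1\bar u_2)^2\ge0$. It vanishes only when $u$ is a multiple of a real vector. At those points $t\in[-\delta,\delta]$ and $\mathcal H_0(u,\bar u)=H_0(t,t)\succ0$. By compactness we can choose $R$ so that $\mathcal H_0(u,\bar u)\succ0$ on the whole sphere.

Lemma 1 now gives $m$ with $[(u\cdot u')^m\mathcal H_0]\succ0$. This strict inequality persists for $K$ near $0$, and (6) yields $[F]\succeq0$. ■

**Theorem 1:** *For an affine channel and a regular $K^*$ with $q$ peaks,*

$$\nu(K^*)\le q\,\big(d+4(n_z+n_w)-1\big).$$

*In particular, $\nu(K^*)\le q(d+7)$ for a scalar channel.*

*Proof:* For the peak $\omega_i$ take

$$P_K(t)=\begin{bmatrix}|M|^2I&N\\N^H&I\end{bmatrix}\quad\text{at }s=j(\omega_i+t). \tag{7}$$

This matrix is congruent to $\operatorname{diag}(I-TT^H,I)$ by a continuous invertible factor. So $P_K(t)\succeq0$ means that $T$ is a contraction at frequency $\omega_i+t$, and regularity gives the hypotheses of Proposition 1.

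Write $P_K=P^{(0)}+\sum_l K_lP^{(l)}$, and impose the LMI

$$L\Big(P_K,\ aP^{(0)}+\sum_l\xi_lP^{(l)},\ a,\ \chi\Big)\succeq0 .$$

It has $d+4p-1$ auxiliary variables. Property (a) follows from i, and (b) follows from ii with $\xi_l=aK_l$. ■

The same construction applies to the nonconvex problems of [1].

*Corollary 1:* For any controller structure as in section II and any regular $K^*$, there is a BMI exact at $K^*$ whose number of variables is bounded in terms of $q$, $p$ and the controller dimensions alone. For an affine channel, $q(4p-1)$ auxiliary variables suffice.

*Proof:* Impose $L(P_K,aP_K,a,\chi)\succeq0$ at each peak. For an affine channel this is already a BMI.

In general, let $M(K,s)$ be the closed-loop characteristic polynomial and put $N=MT$ in (7). The polynomial $M$ and the entries of $N$ are minors of the closed-loop system matrix. The controller enters that matrix through an affine term whose rank is bounded by the controller dimensions. The degree of $P_K$ in $K$ is therefore bounded independently of the plant order. Introduce the monomials up to this degree as variables, defined by bilinear equations. Closed-loop stability holds automatically near $K^*$. ■

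### C. A count independent of the number of gains

**Theorem 2:** *For a scalar affine channel and a regular $K^*$ with $q$ peaks, $\nu(K^*)\le20\,q\lceil\sqrt n\rceil$.*

*Proof:* Fix a peak $\omega_i$ and a small $\delta>0$. For $t\in\mathbb R^3$ put $\omega=\omega_i+\delta t_1$ and $\lambda=N_0(j\omega_i)+\delta(t_2+jt_3)$. With $M$ and $N$ evaluated at $j\omega$, define

$$\varphi_K(t)=\delta^{-2}\big(|M|^2+|\lambda|^2-2\operatorname{Re}\bar\lambda N\big)=\delta^{-2}\big(|M|^2-|N|^2+|\lambda-N|^2\big).$$

This polynomial is affine in $K$. If $g(K)\le1$, it is nonnegative everywhere. If it is nonnegative on $[-1,1]^3$ and $K$ is near $0$, the choice $\lambda=N$ gives $g(K,\omega)\le1$ on a fixed window. By regularity, $\varphi_0$ has a nondegenerate minimum $0$ at $t=0$.

Let $h=\lceil\sqrt n\rceil$. List the $5h-1$ monomials

$$t_lt_1^k\quad(l=1,2,3;\ 0\le k<h),\qquad t_1^{kh}\quad(2\le k\le2h)$$

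as $z_1(t),z_2(t),\dots$, starting with $t_1,t_2,t_3$. Order them so that each $z_c$ with $c>3$ is a product $z_{c'}z_{c''}$ with $c',c''<c$.

Every monomial of $\varphi_K$ is a product of at most two entries of this list. Fix such representations, using only $z_1,z_2,z_3$ for monomials of degree at most two. Then $\varphi_K(t)=Q_K(z(t))$, where $Q_K$ has degree at most two and is affine in $K$. Moreover $Q_0=Q^\circ+O(\delta)$ coefficientwise, with $Q^\circ$ a fixed positive definite quadratic form in $z_1,z_2,z_3$.

For each $c>3$ introduce a scalar $\xi_c$ and a binary quadratic form $S_c$. Require $S_c\succeq0$ and, for all $z\in\mathbb R^{5h-1}$,

$$\Psi(z):=Q_K(z)-\sum_c\xi_c(z_c-z_{c'}z_{c''})-\sum_c\big[S_c(1,z_{c'})-S_c(z_{c''},z_c)\big]\ge0 .$$

Since $\Psi$ is quadratic in $z$, these conditions form an LMI with $4(5h-4)$ auxiliary variables. At $z=z(t)$ with $t\in[-1,1]^3$, each bracket equals $(1-z_{c''}^2)S_c(1,z_{c'})\ge0$. Hence $\varphi_K(t)\ge0$, which gives (a).

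For (b), first fix $\varepsilon>0$ so small that $Q^\circ+\sum_c\varepsilon^c(z_c^2-z_{c'}^2)$ is positive definite on $\mathbb R^{5h-1}$. Let $t(K)$ be the critical point of $\varphi_K$ near $0$, and put $\bar z=z(t(K))$. Then $\bar z$ is critical for $Q_K$ under the constraints $z_c=z_{c'}z_{c''}$, whose gradients are independent. Take for $\xi_c$ the Lagrange multipliers. They are continuous in $K$, and at $K=0$ they equal $\partial_cQ_0(0)=O(\delta)$.

Take $S_c(\alpha,\beta)=\varepsilon^c(\beta-\bar z_{c'}\alpha)^2$. Each bracket then vanishes to second order at $\bar z$. So $\bar z$ is a critical point of $\Psi$, with value $\varphi_K(t(K))\ge0$.

At $K=0$ the quadratic part of $\Psi$ is $Q^\circ+\sum_c\varepsilon^c(z_c^2-z_{c'}^2)+O(\delta)$. Fix $\delta$ so that this is positive definite. It remains so for $K$ near $0$, and then $\Psi\ge0$ everywhere. ■

## IV. Lower bound

In this section the channel is scalar. We fix $M$ and $N_0$ such that $K^*=0$ is regular with $q$ peaks, and we regard

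$$\pi=(N_1,\dots,N_d)\in\mathbb R^{d(n+1)}$$

as a parameter. "Almost every channel" refers to Lebesgue measure on this space. We assume $d\ge3q$ and $n\ge8q$.

Put $\zeta_i=T(0,j\omega_i)$. For $\omega$ near $\omega_i$, the affine function

$$\ell_\omega(K)=1-\operatorname{Re}\big(\bar\zeta_i\,T(K,j\omega)\big)$$

is nonnegative on $\mathcal F_\varepsilon=\{K\in[-\varepsilon,\varepsilon]^d:g(K)\le1\}$. Making it vanish imposes at most three linear equations on $K$. We show that it imposes many more on the variables $(K,\xi)$ of an exact LMI.

### A. Faces and multipliers

Consider the $3q$ real affine equations in $K$

$$T(K,j\eta_i)=\theta_i\zeta_i,\qquad \operatorname{Re}\big(\bar\zeta_i\,\partial_\omega T(K,j\omega)\big)\big|_{\omega=\eta_i}=0,\qquad i=1,\dots,q, \tag{8}$$

with real $\theta_i$. For $\eta_i=\omega_i$ and $\theta_i=1$ they are solved by $K=0$. Call $\pi$ *transversal* if their linear part has rank $3q$ at these values.

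Real polynomials of degree at most $4q-1$ interpolate arbitrary values and derivatives at the points $j\omega_i$. As $d\ge3q$, some $\pi$ is transversal. Hence so is every $\pi$ outside a proper algebraic set.

*Lemma 2:* Let $\pi_0$ be transversal and $\varepsilon>0$. There are disjoint open intervals $I_i\ni\omega_i$ such that, for $\pi$ near $\pi_0$, $i\le q$ and $\eta_l\in I_l$, the set

$$\{K\in\mathcal F_\varepsilon:\ \ell_{\eta_1}(K)=\dots=\ell_{\eta_i}(K)=0\}$$

has dimension at least $d-3i$.

*Proof:* For $\pi$ near $\pi_0$ and $K$ in a fixed small open box, $g(K,\cdot)$ is strictly concave on fixed windows around the peaks and is below $1$ elsewhere. If such a $K$ solves (8), then $\eta_l$ is critical for $g(K,\cdot)$, so the maximum on the $l$-th window is $\theta_l^2$.

Take $\theta_l=1$ for $l\le i$ and $\theta_l$ slightly below $1$ for $l>i$. By transversality, (8) has a solution in the box when the intervals are short enough. Every nearby solution of the first $3i$ equations belongs to the stated set. ■

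Let $W$ be the space of affine functions of $(K,\xi)\in\mathbb R^{d+\nu}$. Let $W_0\subset W$ be the subspace of functions of $K$ alone, which has codimension $\nu$.

*Lemma 3:* Suppose $\nu(K^*)\le\bar\nu$ for a set of $\pi$ that is not null. Then there are $\nu\le\bar\nu$, an open ball $\Pi$ of parameters, open intervals $I_i$ close to the $\omega_i$, and analytic maps

$$\Pi\times I_i\times I_i\to W,\qquad(\pi,\omega,\eta)\mapsto\Lambda(\omega,\eta),$$

with the following properties for every $\pi\in\Pi$.

i. $\Lambda(\omega,\eta)=\Lambda(\eta,\omega)$ and $\Lambda(\omega,\omega)=\ell_\omega$.

ii. For $\omega\in I_i$ put $V_\omega=\operatorname{span}\{\Lambda(\omega,\eta):\eta\in I_i\}$. For all $i\le q$ and $\eta_l\in I_l$,

$$\dim\big((V_{\eta_1}+\dots+V_{\eta_i})\cap W_0\big)\le3i. \tag{9}$$

*Proof:* Take a transversal $\pi$ and an exact LMI. After box constraints on $K$ are added, its feasible set projects onto $\mathcal F_\varepsilon$ for some rational $\varepsilon$. This projection has interior points, by (8) with all $\theta_i$ slightly below $1$. So the affine hull of the feasible set can be parametrized by $K$ and at most $\bar\nu$ further variables.

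Restrict the LMI to this affine hull. The kernel of $L$ at a relative interior point lies in the kernel at every feasible point. Removing it makes the LMI strictly feasible. Finally, append a constant diagonal block $1$.

There are countably many choices of $\varepsilon$, $\nu$ and the matrix size. For each choice, the transversal $\pi$ that admit such an LMI form a semialgebraic set. One of these sets is not null, so it contains a ball $\Pi$. Shrink $\Pi$ and choose the $I_i$ as in Lemma 2.

By semidefinite duality under strict feasibility, there are symmetric matrices $Y_\omega$ with

$$\ell_\omega(K)=\operatorname{Tr}\big(Y_\omega L(K,\xi)Y_\omega\big)\quad\text{for all }(K,\xi).$$

We use two standard facts [3]: a semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is analytic on a dense open set. We may thus choose $L$ as a semialgebraic function of $\pi$, and $Y_\omega$ as one of $(\pi,\omega)$. After passing to a smaller ball and to subintervals, both are analytic. The subintervals need not contain the $\omega_i$.

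Put $\Lambda(\omega,\eta)=\operatorname{Tr}(Y_\omega L(\cdot)Y_\eta)$. Then i holds. At a feasible point with $\ell_\omega(K)=0$ we have $Y_\omega L(K,\xi)=0$, so every function in $V_\omega$ vanishes there. Each function in the intersection (9) therefore vanishes on the set of Lemma 2, which proves ii. ■

### B. Counting parameters

*Proposition 2:* In the situation of Lemma 3, there are $\pi\in\Pi$ and $\eta_i\in I_i$ such that

$$\dim(V_{\eta_1}+\dots+V_{\eta_q})\ \ge\ \sum_{i=1}^q\lceil\varrho_i\rceil,\qquad \varrho_i=\frac{(1-8q/n)\,d_i}{1+4d_i/\sqrt n},\quad d_i=d-3i. \tag{10}$$

*Proof:* We choose the $\eta_i$ in turn. Suppose that $\Sigma=V_{\eta_1}+\dots+V_{\eta_{i-1}}$ has a basis that is analytic in $\pi$ on $\Pi$. Choose $(\pi_0,\eta_i)\in\Pi\times I_i$ maximizing

$$r=\dim(\Sigma+V_{\eta_i})-\dim\Sigma .$$

Choose $t_1,\dots,t_r\in I_i$ such that the $\Lambda(\eta_i,t_k)$ are independent modulo $\Sigma$ at $\pi_0$. By maximality, the $\Lambda(\omega,t_k)$ form a basis of $(\Sigma+V_\omega)/\Sigma$ for all $(\pi,\omega)$ near $(\pi_0,\eta_i)$. The induction can therefore continue on a smaller ball. It remains to prove $r\ge\varrho_i$.

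*Step 1: projection.* By (9), there are $d_i$ coordinate functions $K_l$ whose span $W_1$ meets $\Sigma+V_{\eta_i}$ trivially at $\pi_0$. Put $e=d_i+r$. Choose a linear map

$$J:W\to W_1\oplus\mathbb R^r\cong\mathbb R^e,$$

analytic in $\pi$ near $\pi_0$, which vanishes on $\Sigma$, is the identity on $W_1$, and sends $\Lambda(\eta_i,t_k)$ to the $k$-th unit vector of $\mathbb R^r$.

Let $\Gamma=J\Lambda$ and $U_\omega=JV_\omega$. For $\pi$ near $\pi_0$ and $\omega,\eta$ in a small interval $I\ni\eta_i$, we have $\dim U_\omega=r$, $U_\omega\cap W_1=0$, and

$$\Gamma(\omega,\eta)=\sum_{k=1}^r\phi_k(\omega,\eta)\,\Gamma(\omega,t_k), \tag{11}$$

with $\phi=(\phi_k)$ analytic in $(\pi,\omega,\eta)$.

*Step 2: variation of the plant.* Let $\mathcal D$ be the space of directions $\dot\pi$ that perturb only the $d_i$ selected numerators, by polynomials of degree below $n$. Then $\dim\mathcal D=d_in$. Dots denote derivatives at $\pi_0$ in the direction $\dot\pi$, and all other quantities are now evaluated at $\pi_0$.

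Let $A_\omega\in\mathbb R^{e\times r}$ have columns $\dot\Gamma(\omega,t_k)$. It is linear in $\dot\pi$. Differentiating (11) gives

$$\dot\Gamma(\omega,\eta)-A_\omega\phi(\omega,\eta)\in U_\omega . \tag{12}$$

Since $\dot\Gamma$ is symmetric, (12) also shows that

$$A_\eta=0\ \Longrightarrow\ A_\omega\phi(\omega,\eta)\in U_\omega+U_\eta\quad\text{for all }\omega\in I. \tag{13}$$

*Step 3: fixing a few frequencies.* For $\tau=(\tau_1,\dots,\tau_\mu)\in I^\mu$ define

$$\mathcal A(\omega;\tau)=\{A\in\mathbb R^{e\times r}:\ A\phi(\omega,\tau_l)\in U_\omega+U_{\tau_l},\ l=1,\dots,\mu\}.$$

Its dimension is determined by ranks of matrices that are analytic in $(\omega,\tau)$. It therefore has a constant value $\alpha_\mu$ outside a null set, and $er=\alpha_0\ge\alpha_1\ge\dots\ge0$. Among the first $\lceil\sqrt n\rceil$ differences, there is one with

$$\mu\le\sqrt n,\qquad \alpha_\mu-\alpha_{\mu+1}\le er/\sqrt n .$$

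By Fubini's theorem we can fix $\tau\in I^\mu$ such that, for almost all $(\omega,\eta)$, the spaces $\mathcal A(\omega;\tau)$ and $\mathcal A(\omega;\tau,\eta)$ have dimensions $\alpha_\mu$ and $\alpha_{\mu+1}$.

Let $\mathcal D'\subset\mathcal D$ be defined by $A_{\tau_1}=\dots=A_{\tau_\mu}=0$ and $\dot J|_{W_0}=0$. The map $\dot J$ already vanishes on $W_1$, which has codimension $3i+1$ in $W_0$. Thus

$$\dim\mathcal D'\ge d_in-\sqrt n\,er-(3i+1)e. \tag{14}$$

*Step 4: rank on the diagonal.* For $\dot\pi\in\mathcal D'$, (13) gives $A_\omega\in\mathcal A(\omega;\tau)$. On that space, the map $A\mapsto A\phi(\omega,\eta)$ modulo $U_\omega+U_\eta$ has kernel $\mathcal A(\omega;\tau,\eta)$. Together with (12), this gives

$$\dim\Big(U_\omega+\{\dot\Gamma(\omega,\eta):\dot\pi\in\mathcal D'\}\Big)\le2r+er/\sqrt n$$

for almost all $(\omega,\eta)$. Rank is lower semicontinuous, so the bound holds on all of $I\times I$.

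On the diagonal, $\dot\Gamma(\omega,\omega)=\dot J\ell_\omega+J\dot\ell_\omega=\dot\ell_\omega\in W_1$. As $U_\omega\cap W_1=0$, the map $\dot\pi\mapsto\dot\ell_\omega$ has rank at most $r+er/\sqrt n$ on $\mathcal D'$, for every $\omega\in I$.

*Step 5: comparison.* The coefficient of $K_l$ in $\dot\ell_\omega$ is $-\operatorname{Re}(\bar\zeta_iH(j\omega))$, where $H=\dot N_l/M$. If it vanishes on $I$, then $\bar\zeta_iH(s)=-\zeta_iH(-s)$ identically. The two sides have their poles in opposite half-planes and $H$ is strictly proper, so $H=0$.

These functions of $\omega$ thus form a space of dimension $n$, and their values at $n$ suitable points of $I$ determine them. The values of $\dot\ell_\omega$ at those points determine $\dot\pi$. Hence $\dim\mathcal D'\le n(r+er/\sqrt n)$. Comparing with (14),

$$d_i\le r+e\Big(\frac{2r}{\sqrt n}+\frac{3i+1}{n}\Big).$$

If $r\le d_i$, we use $e\le2d_i$ and $2(3i+1)\le8q$ to obtain $r\ge\varrho_i$. If $r>d_i$, this inequality is immediate. ■

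We can now compare the two constructions with all possible LMIs.

**Theorem 3:** *Consider scalar affine channels with $M,N_0$ fixed so that $K^*=0$ is regular with $q$ peaks. For almost every $(N_1,\dots,N_d)$ the following hold.*

*i. If $d\ge6q$ and $n\ge16q$, then*

$$q\Big(\tfrac1{12}\min\{d,\sqrt n\}-3\Big)\ \le\ \nu(K^*)\ \le\ q\min\{d+7,\ 20\lceil\sqrt n\rceil\}.$$

*ii. If $d\ge3q$ and $n\ge25d^4$, then*

$$qd-\tfrac32q(q+3)\ \le\ \nu(K^*)\ \le\ qd+7q .$$

*Proof:* The upper bounds are Theorems 1 and 2.

In the situation of Lemma 3, $W_0$ has codimension $\nu$, so (9) gives $\dim(V_{\eta_1}+\dots+V_{\eta_q})\le\nu+3q$. By (10), the set of $\pi$ with $\nu(K^*)<\sum_i\lceil\varrho_i\rceil-3q$ is therefore null.

In case i we have $d_i\ge d/2$, so

$$\varrho_i\ge\tfrac12\big(2/d+4/\sqrt n\big)^{-1}\ge\tfrac1{12}\min\{d,\sqrt n\}.$$

In case ii we have $0\le d_i-\varrho_i\le4d^2/\sqrt n+8qd/n<1$. Hence $\lceil\varrho_i\rceil=d-3i$, and summation gives the bound. ■

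## V. Examples

### A. A mixed program for each channel

The hypotheses of Theorem 3 can be met with any $M$ of degree $n\ge2q$ and any distinct positive $\omega_1,\dots,\omega_q$. For small $\varepsilon>0$, choose $N_0$ by spectral factorization of

$$|N_0(j\omega)|^2=|M(j\omega)|^2-\varepsilon(1+\omega^2)^{n-2q}\prod_{i=1}^q(\omega^2-\omega_i^2)^2 .$$

Then $K^*=0$ is regular with exactly these peaks.

To make it the solution of (1), let $K^0$ be a subgradient of $g$ at $0$. Apply the static feedback $u=Ky$, with $K$ a row vector, to the plant

$$\dot x=-\tfrac12x+w_2,\qquad y=\frac{(N_1,\dots,N_d)^T}{M}\,w_\infty+x,\qquad z_\infty=\frac{N_0}{M}\,w_\infty+u,\qquad z_2=u-K^0x .$$

This plant has $n+d$ states. Its H∞ channel is (2), and $f(K)=|K-K^0|^2$. Since $K^0$ is normal to the convex feasible set at $0$, the unique solution of (1) is $K^*=0$.

### B. A free numerator

Let $d=n+1$ and $N_l=s^{l-1}$. Almost every $\pi$ is a basis of the same polynomial space, and $\nu(K^*)$ is unchanged by an invertible linear change of the gains. Theorem 3.i therefore applies to this explicit channel at every regular point with $16q\le n$:

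$$q\big(\sqrt n/12-3\big)\le\nu(K^*)\le20q\lceil\sqrt n\rceil .$$

### C. Few gains and a large plant

The largest plant tested in [1] has order 240. For a scalar affine channel of that order, the bounded real lemma uses 28,920 Lyapunov variables. With two gains and one regular peak, Theorem 1 gives a locally exact LMI with 9 auxiliary variables.

## VI. Conclusion

Near a controller with regular peaks, an affine H∞ constraint has an exact LMI description whose number of variables does not depend on the plant order. For almost every scalar channel with $d\ge6q$, $n\ge16q$ and $\min\{d,\sqrt n\}\ge72$, the least number of auxiliary variables is $q\min\{d,\sqrt n\}$ up to absolute constants.

These results count variables and do not provide a faster synthesis algorithm. The constructions use the peaks of $K^*$, and the neighborhood of exactness depends on the plant. The LMI of Theorem 2 has size $O(q\sqrt n)$, but we give no bound on the size in Theorem 1. We have not treated degenerate peaks or multiple singular values, and a gap of order $q^2$ remains in Theorem 3.ii.
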